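\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the non-ergodic rates of accelerated linearized ADMM with Nesterov extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Huang and Fang proved that four accelerated linearized ADMMs have non-ergodic $\mathcal{O}(1/k^2)$ rates on two-block composite problems with one strongly convex block. We give a short proof that covers the four methods at once. In a suitable block diagonal metric, each method is an extragradient-type step with skew-symmetric coupling. The decrease of the energy then follows from Jensen's inequality and one expansion of squares, and the feasibility rate follows from the convexity of a ball. The hypotheses are unchanged, and the feasibility constant is slightly improved. We also settle a misprint in the original constant.
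\end{abstract}

\section{Introduction}

\subsection{Problem formulation and motivation}

Consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^m,\ y\in\R^n}\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b,
\end{equation}
with $A\in\R^{p\times m}$, $B\in\R^{p\times n}$ and $b\in\R^p$. Each of $f=f_1+f_2$ and $g=g_1+g_2$ is the sum of a possibly nonsmooth term and a smooth term.

Without constraints, Nesterov's acceleration has two standard proximal forms. The \emph{first scheme} is FISTA \cite{BT}. The \emph{second scheme} \cite{Tseng} takes the proximal step on an auxiliary sequence. For \eqref{prob} with one strongly convex block, Xu \cite{Xu} obtained an ergodic $\mathcal{O}(1/k^2)$ rate. Sabach and Teboulle \cite{ST} and Luo and Zhang \cite{LZ} obtained non-ergodic rates for methods whose parameters obey exact recursions. He, Huang and Fang \cite{HHF} built two ADMMs on each Nesterov scheme. They bounded the Lagrangian residual, the feasibility violation and the objective residual by $\mathcal{O}(1/t_k^2)$, requiring only inequalities of the extrapolation parameters $t_k$.

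The only proof of their theorem known to us is the original one. It splits an energy into four parts, estimates the four increments, and collects cross terms involving three multipliers. The remaining cross terms are handled differently for different methods, in one case by enlarging the energy. The estimates are then reworked for the second scheme. Feasibility needs a further lemma on weighted partial sums, quoted from \cite[Lemma 4]{HeHuFang}. We show how to avoid these steps.

\subsection{Notations and assumption}

For a positive definite matrix $H$, put $\|z\|_H^2=\ip{z}{Hz}$. The symbol $\preceq$ denotes the semidefinite order. The Lagrangian of \eqref{prob} is
\[
\Lag(x,y,\lambda)=f(x)+g(y)+\ip{\lambda}{Ax+By-b}.
\]
We work throughout under the assumption of \cite{HHF}.

\begin{assumption}\label{ass}
The functions $f_1,g_1$ are proper, closed and convex, and $g_1$ is $\mu_g$-strongly convex. The functions $f_2,g_2$ are convex, and their gradients are Lipschitz with constants $L_{f_2},L_{g_2}$. The Lagrangian has a saddle point.
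\end{assumption}

Fix any saddle point $(x^*,y^*,\lambda^*)$, so that $Ax^*+By^*=b$. For iterates $(x_k,y_k)$, write
\[
F_k=\Lag(x_k,y_k,\lambda^*)-\Lag(x^*,y^*,\lambda^*)\ge0,\qquad r_k=Ax_k+By_k-b.
\]

\subsection{Main contributions}

Theorem \ref{main} below contains the rate theorems for all four ADMMs \cite[Theorems 1, 2, 5 and 6]{HHF}. We keep the energy of \cite{HHF} but replace the argument, using three observations.

$\bullet$ In both Nesterov schemes, the search direction is a subgradient, at the auxiliary point, of a minorant of the objective. One Jensen inequality therefore serves both schemes. The correction term of the first scheme is part of this subgradient and needs no estimate.

$\bullet$ After a change of metric, both primal updates use the same multiplier. The coupling terms then cancel identically, and no cross terms remain to be estimated.

$\bullet$ At each step, the point $\lambda_k-\gamma t_k^2r_k$ moves along the segment towards $\lambda_k$. It therefore stays in a ball, which gives the feasibility rate without a summation lemma.

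\subsection{Outlines}

Section \ref{sec2} states the methods and gives the whole proof. Section \ref{sec3} relates the ingredients to earlier work, and Section \ref{sec4} concludes. The appendix concerns the misprint described in Remark \ref{misprint} and is not used in the proof of Theorem \ref{main}.

\section{Accelerated Linearized ADMM Based on Either Nesterov Scheme}\label{sec2}

\subsection{Formulation of algorithm}

Let $\alpha,\beta,\gamma>0$, and let $\{t_k\}_{k\ge1}\subseteq[1,\infty)$ be nondecreasing. Start from $u_1=x_1\in\operatorname{dom}f$, $v_1=y_1\in\operatorname{dom}g$ and $\lambda_1\in\R^p$. \emph{Whenever we discuss step $k$, we write $t=t_{k+1}$.} The methods of \cite{HHF} are defined by
\begin{subequations}\label{alg}
\begin{align}
t(\bar x_k,\bar y_k)&=(t-1)(x_k,y_k)+(u_k,v_k),\label{a1}\\
t(x_{k+1},y_{k+1})&=(t-1)(x_k,y_k)+(u_{k+1},v_{k+1}),\label{a2}\\
u_{k+1}&=u_k-\alpha t\,(\xi_k+A^T\bar\lambda_{k+1}),\label{a3}\\
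v_{k+1}&=v_k-(\beta/t)(\zeta_k+B^T\hat\lambda_{k+1}),\label{a4}\\
\bar\lambda_{k+1}&=\lambda_k+\gamma t\,(Au_{k+1}+Bv_k-b),\label{a5}\\
\lambda_{k+1}&=\lambda_k+\gamma t\,(Au_{k+1}+Bv_{k+1}-b).\label{a6}
\end{align}
\end{subequations}
By \eqref{a2}, relation \eqref{a1} is the usual extrapolation $\bar x_k=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})$ with $x_0=x_1$, and likewise for $\bar y_k$. The directions satisfy
\begin{align*}
\text{first scheme:}\quad&\xi_k\in\partial f_1(x_{k+1})+\nabla f_2(\bar x_k),&
&\zeta_k\in\partial g_1(y_{k+1})+\mu_g(v_{k+1}-y_{k+1})+\nabla g_2(\bar y_k);\\
\text{second scheme:}\quad&\xi_k\in\partial f_1(u_{k+1})+\nabla f_2(\bar x_k),&
&\zeta_k\in\partial g_1(v_{k+1})+\nabla g_2(\bar y_k).
\end{align*}
Each scheme has two types. Type (I) takes $\hat\lambda_{k+1}=\lambda_{k+1}$, and type (II) takes $\hat\lambda_{k+1}=\bar\lambda_{k+1}$. Relations \eqref{a3} and \eqref{a4} are the optimality conditions of two strongly convex subproblems, solved in turn. Written in that form, type (I) gives Algorithms 1 and 5 of \cite{HHF}, and type (II) gives Algorithms 2 and 6.

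The two types differ only by a metric. Put
\[
Q=\beta^{-1}I+\gamma B^TB\quad\text{for type (I)},\qquad Q=\beta^{-1}I\quad\text{for type (II)}.
\]
For both types, \eqref{a4}--\eqref{a6} give
\begin{equation}\label{metric}
\lambda_{k+1}-\bar\lambda_{k+1}=\gamma tB(v_{k+1}-v_k),\qquad
tQ(v_k-v_{k+1})=\zeta_k+B^T\bar\lambda_{k+1}.
\end{equation}

The parameter conditions of \cite{HHF} are
\begin{equation}\label{par}
\alpha L_{f_2}\le1,\qquad t_{k+1}^2\le t_k^2+t_{k+1},\qquad t_{k+1}^2\le t_k^2+at_k\qquad(k\ge1),
\end{equation}
together with
\begin{equation}\label{par2}
\begin{aligned}
&\text{type (I):}&&\beta L_{g_2}\le t_1^2,&&a=\beta\mu_g/(1+\beta\gamma\|B\|^2);\\
&\text{type (II):}&&\beta(L_{g_2}+t_1^2\gamma\|B\|^2)\le t_1^2,&&a=\beta\mu_g.
\end{aligned}
\end{equation}
In both cases $t_1^2(Q-\gamma B^TB)\succeq L_{g_2}I$ and $a=\mu_g/\|Q\|$. Hence, for all $k\ge1$,
\begin{equation}\label{parQ}
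t_{k+1}^2(Q-\gamma B^TB)\succeq L_{g_2}I,\qquad t_{k+1}^2Q\preceq t_k^2Q+\mu_gt_kI.
\end{equation}

\subsection{A single-step analysis}

We first move the saddle point to the origin. Subtract $x^*$, $y^*$ and $\lambda^*$ from the corresponding iterates. Replace $f_1$ by $f_1(x^*+\cdot)-f(x^*)$ and $f_2$ by $f_2(x^*+\cdot)+\ip{\lambda^*}{A\,\cdot}$, do likewise for $g$, and replace $b$ by $0$. This preserves Assumption \ref{ass}, the relations \eqref{alg}, and the values $F_k$ and $r_k$. In the proofs we may therefore assume
\begin{equation}\label{norm}
(x^*,y^*,\lambda^*)=0,\qquad b=0,\qquad f(0)=g(0)=0,\qquad F_k=f(x_k)+g(y_k).
\end{equation}

\begin{lemma}\label{jensen}
Under \eqref{norm}, both schemes satisfy
\begin{align*}
tf(x_{k+1})-(t-1)f(x_k)&\le\ip{\xi_k}{u_{k+1}}+\frac{L_{f_2}}{2t}\|u_{k+1}-u_k\|^2,\\
tg(y_{k+1})-(t-1)g(y_k)&\le\ip{\zeta_k}{v_{k+1}}+\frac{L_{g_2}}{2t}\|v_{k+1}-v_k\|^2-\frac{\mu_g}2\|v_{k+1}\|^2.
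\end{align*}
\end{lemma}

\begin{proof}
Form a function $\varphi$ from $g=g_1+g_2$ by replacing $g_2$ with its linearization at $\bar y_k$. In the first scheme, also replace $g_1$ with
\[
g_1(y_{k+1})+\ip{q}{\cdot-y_{k+1}}+\frac{\mu_g}2\|\cdot-y_{k+1}\|^2,
\]
where $q\in\partial g_1(y_{k+1})$ is the subgradient used in $\zeta_k$. In both schemes $\varphi$ is $\mu_g$-strongly convex, $\varphi\le g$, and $\zeta_k\in\partial\varphi(v_{k+1})$. Jensen's inequality for \eqref{a2}, followed by the subgradient inequality and $\varphi(0)\le g(0)=0$, gives
\begin{equation}\label{jen}
t\varphi(y_{k+1})-(t-1)g(y_k)\le\varphi(v_{k+1})\le\ip{\zeta_k}{v_{k+1}}-\frac{\mu_g}2\|v_{k+1}\|^2.
\end{equation}
At $y_{k+1}$, the difference $g-\varphi$ is the linearization error of $g_2$, which is at most
$\frac{L_{g_2}}2\|y_{k+1}-\bar y_k\|^2=\frac{L_{g_2}}{2t^2}\|v_{k+1}-v_k\|^2$.
This proves the second inequality. The first is the same statement for $f$, with modulus $0$.
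\end{proof}

Define the state, the metric and the energy by
\[
z_k=(u_k,v_k,\lambda_k),\qquad H_k=\operatorname{diag}\big(\alpha^{-1}I,\ t_{k+1}^2Q,\ \gamma^{-1}I\big),\qquad
E_k=t_k^2F_k+\tfrac12\|z_k\|_{H_k}^2.
\]

\begin{lemma}\label{step}
Under \eqref{par}, \eqref{par2} and \eqref{norm}, we have $E_{k+1}\le E_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Write $H=H_k$ and $\bar z=(u_{k+1},v_{k+1},\bar\lambda_{k+1})$. By \eqref{a3}, \eqref{metric} and \eqref{a6},
\[
H(z_k-z_{k+1})=t\big(\xi_k+A^T\bar\lambda_{k+1},\ \ \zeta_k+B^T\bar\lambda_{k+1},\ \ -Au_{k+1}-Bv_{k+1}\big).
\]
Take the inner product with $2\bar z$. The terms containing $A$ and $B$ cancel, so
\begin{equation}\label{id}
\begin{aligned}
2t\big(\ip{\xi_k}{u_{k+1}}+\ip{\zeta_k}{v_{k+1}}\big)&=2\ip{\bar z}{H(z_k-z_{k+1})}\\
&=\|z_k\|_H^2-\|z_{k+1}\|_H^2-\big(\|\bar z-z_k\|_H^2-\|\bar z-z_{k+1}\|_H^2\big).
\end{aligned}
\end{equation}
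By \eqref{metric}, $\|\bar z-z_{k+1}\|_H^2=\gamma t^2\|B(v_{k+1}-v_k)\|^2$. Thus $\alpha L_{f_2}\le1$ and the first part of \eqref{parQ} give
\begin{equation}\label{err}
\|\bar z-z_k\|_H^2-\|\bar z-z_{k+1}\|_H^2\ge L_{f_2}\|u_{k+1}-u_k\|^2+L_{g_2}\|v_{k+1}-v_k\|^2.
\end{equation}
Add the inequalities of Lemma \ref{jensen}, multiply by $t$, and insert \eqref{id} and \eqref{err}:
\begin{equation}\label{key}
t^2F_{k+1}+\tfrac12\|z_{k+1}\|_H^2+\tfrac12\mu_gt\|v_{k+1}\|^2\ \le\ t(t-1)F_k+\tfrac12\|z_k\|_H^2.
\end{equation}
The left side is at least $E_{k+1}$, by the second part of \eqref{parQ} at index $k+1$. The right side is at most $E_k$, since $t(t-1)\le t_k^2$ and $F_k\ge0$.
\end{proof}

\subsection{Convergence analysis}

We state the result in the original coordinates.

\begin{theorem}\label{main}
Let Assumption \ref{ass}, \eqref{par} and \eqref{par2} hold, and let $(x^*,y^*,\lambda^*)$ be any saddle point. For either scheme, either type and every $k\ge1$, the iterates of \eqref{alg} satisfy
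\begin{align*}
\Lag(x_k,y_k,\lambda^*)-\Lag(x^*,y^*,\lambda^*)&\le E_1/t_k^2,\\
\|Ax_k+By_k-b\|&\le C/t_k^2,\\
|f(x_k)+g(y_k)-f(x^*)-g(y^*)|&\le(E_1+C\|\lambda^*\|)/t_k^2,
\end{align*}
where
\[
E_1=t_1^2F_1+\frac{\|x_1-x^*\|^2}{2\alpha}+\frac{t_2^2}2\|y_1-y^*\|_Q^2+\frac{\|\lambda_1-\lambda^*\|^2}{2\gamma},
\qquad C=t_1^2\|r_1\|+2\sqrt{2E_1/\gamma}.
\]
\end{theorem}

\begin{proof}
Assume \eqref{norm}. By Lemma \ref{step},
\begin{equation}\label{bound}
t_k^2F_k+\frac1{2\gamma}\|\lambda_k\|^2\le E_1\qquad(k\ge1).
\end{equation}
This gives the first estimate, and also $\|\lambda_k\|\le R:=\sqrt{2\gamma E_1}$.

Put $e_k=\lambda_k-\gamma t_k^2r_k$. By \eqref{a2} and \eqref{a6}, $\lambda_{k+1}-\lambda_k=\gamma t^2r_{k+1}-\gamma t(t-1)r_k$. Equivalently,
\begin{equation}\label{segment}
e_{k+1}=\theta_ke_k+(1-\theta_k)\lambda_k,\qquad\theta_k=t(t-1)/t_k^2\in[0,1].
\end{equation}
The closed ball of radius $R+\gamma t_1^2\|r_1\|$ about $0$ contains $e_1$ and every $\lambda_k$. Being convex, it contains every $e_k$. Hence
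\[
\gamma t_k^2\|r_k\|=\|\lambda_k-e_k\|\le2R+\gamma t_1^2\|r_1\|=\gamma C,
\]
which is the second estimate. The third follows because, in the original coordinates, the objective residual equals $F_k-\ip{\lambda^*}{r_k}$.
\end{proof}

\begin{remark}
Let $\mathcal{E}_k$ be the energy defined in \cite[(18)]{HHF}. Then $E_1=\mathcal{E}_1+\frac{\gamma t_2^2}2\|B(y_1-y^*)\|^2$ for type (I), and $E_1=\mathcal{E}_1$ for type (II). These are the constants obtained there for the Lagrangian residual. The feasibility constants $C_1$ and $C_2$ of \cite{HHF} equal
\[
C+2t_1^2\|r_1\|+2\|\lambda_1-\lambda^*\|/\gamma\ \ge\ C
\]
for the respective types. So Theorem \ref{main} gives all three estimates of \cite{HHF} for each method.
\end{remark}

\begin{remark}\label{misprint}
By its definition, and in the proofs of \cite{HHF}, $\mathcal{E}_1$ contains the term $\frac{t_2^2}{2\beta}\|y_1-y^*\|^2$. The displayed formula \cite[(25)]{HHF} has $t_1^2$ in place of $t_2^2$.

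For type (II) this misprint has to be corrected. Take $f=f_1=1.8|x|$, $g=g_1=0.75y^2$, $A=-1$, $B=1$ and $b=0$, with saddle point $0$ and $\mu_g=1.5$. Let $\alpha=5$, $\beta=\gamma=1$, $t_1=1.2$, and $t_k=1.8$ for $k\ge2$. Conditions \eqref{par} and \eqref{par2} hold. From $x_1=y_1=1$ and $\lambda_1=1.8$, both schemes give $x_2=u_2=1$, $v_2=0$ and $y_2=4/9$. Then $t_2^2F_2=6.312$, whereas the printed constant is $6.112$.

For type (I) the printed constant is valid, although the proof in \cite{HHF} does not yield it. The appendix supplies the additional argument.
\end{remark}

\subsection{Reduction to accelerated linearized ALM}

The proof remains valid when one block is absent. Deleting the $y$-block removes the conditions involving $\beta$ and $\mu_g$, and gives the rates of the convex ALMs \cite[Theorems 3 and 7]{HHF}. Deleting the $x$-block in type (II) gives those of the strongly convex ALMs \cite[Theorems 4 and 8]{HHF}, with $\mathcal{E}_1$ again read as the initial value of the energy.

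\subsection{Parameter considerations}

Let $\mu_g>0$. The largest choice allowed by \eqref{par} is
\[
t_{k+1}=\min\Big\{\tfrac12\big(1+\sqrt{1+4t_k^2}\big),\ \sqrt{t_k^2+at_k}\Big\}.
\]
The first entry exceeds $t_k$ by at least $\frac12$. The second exceeds it by $a/(1+\sqrt{1+a/t_k})\ge\sqrt{1+a}-1$. Thus $t_k\ge k\min\{\frac12,\sqrt{1+a}-1\}$, and the three bounds of Theorem \ref{main} are $\mathcal{O}(1/k^2)$.

\section{Connections to existing analyses}\label{sec3}

The methods, the rates and the energy are due to \cite{HHF}, and a closely related energy appears in \cite{LZ}. Each of our tools also has precedents. Our contribution is to fit the four methods to these tools so that the separate estimates become unnecessary.

\medskip\noindent\textbf{Minorants.} For the second scheme, Lemma \ref{jensen} is the standard estimate behind Tseng's analysis \cite{Tseng}; see also \cite[Lemma 2.2]{CSR}. The analysis of FISTA through a quadratic minorant comes from Nesterov's estimate sequences; see Kong, Melo and Monteiro \cite{KMM}. He and Fang \cite{HF} treat both schemes with a common energy in the unconstrained case.

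\medskip\noindent\textbf{Extragradient steps.} Identity \eqref{id} is the basic identity of the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}. For unaccelerated ADMM, testing at the intermediate multiplier goes back to He and Yuan \cite{HY} and to Monteiro and Svaiter \cite{MS}. A variable metric version is given in \cite{GAM}. Here the surplus in \eqref{err} pays for the linearization errors of the accelerated steps.

\medskip\noindent\textbf{Feasibility.} If $t_{k+1}^2=t_k^2+t_{k+1}$, then \eqref{segment} says that $e_k$ is constant. A conserved quantity of this kind is used by Luo \cite{Luo}. Under the same equality, Sabach and Teboulle \cite{ST} obtain feasibility by testing against all multipliers in a ball. That argument does not carry over directly to the inequality in \eqref{par}, because the residual at a multiplier other than $\lambda^*$ can be negative. The inequality is handled through weighted partial sums in \cite{HHF}, following \cite{HeHuFang}, and also in the recent one-block analysis \cite{HHXF}. Relation \eqref{segment} is a one-step form of that mechanism, in which boundedness is immediate.

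\section{Conclusions}\label{sec4}

The four accelerated linearized ADMMs of \cite{HHF} are one iteration, with two choices of minorant and two choices of metric. The proof uses the minorant only through Lemma \ref{jensen}, and the metric only through \eqref{metric} and \eqref{parQ}. It therefore also covers methods that use different schemes in the two blocks, and any positive definite $Q$ satisfying \eqref{parQ}.

\section*{Appendix: The Printed Constant for Type (I)}

The following refinement goes beyond what is proved in \cite{HHF}. It shows that Theorems 1 and 5 there also hold exactly as printed.

\begin{proposition}
For type (I), Theorem \ref{main} holds with $E_1$ replaced throughout by
$E_1'=E_1-\frac{t_2^2-t_1^2}{2\beta}\|y_1-y^*\|^2$.
\end{proposition}

\begin{proof}
Assume \eqref{norm}. It suffices to prove \eqref{bound} with $E_1'$, and this is clear for $k=1$. Put $\sigma=(t_2^2-t_1^2)/t_1$, which we may assume positive. By \eqref{par}, $\sigma\le\beta\mu_g$ and $\sigma\le t_2/t_1$. Also $(t_2/t_1)^2\le1+t_2/t_1$, so $\sigma^2\le(3+\sqrt5)/2<8/3$. At step $k$ write
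\[
s=t_k,\quad\delta=t^2-s^2\in[0,t],\quad\ell=t-\delta,\quad h=(t-1)^2,\quad w=\frac{t^2-t_1^2}\sigma\ge t_1,\quad d=v_{k+1}-y_k.
\]

\emph{Step 1: retaining three terms.} Let $\hat E_{k+1}\ge E_{k+1}$ be the left side of \eqref{key}. The proof of $\hat E_{k+1}\le E_k$ discarded three quantities. Strong convexity in the Jensen step of \eqref{jen} contributes $\frac{\mu_g}2(t-1)\|d\|^2$. Since $Q-\gamma B^TB=\beta^{-1}I$, the surplus in \eqref{err} contributes at least $\frac{t^2-t_1^2}{2\beta}\|v_{k+1}-v_k\|^2$. The last step contributes $\ell F_k\ge\frac{\mu_g}2\ell\|y_k\|^2$. Therefore
\[
\hat E_{k+1}\le E_k-\frac\sigma{2\beta}S_k,\qquad S_k=(t-1)\|d\|^2+w\|v_{k+1}-v_k\|^2+\ell\|y_k\|^2.
\]
Put $V_k=t_k\|y_k\|^2-(t_k+\sigma)\|v_k-y_k\|^2$. We show below that $S_k\ge V_k-V_{k+1}$. Since $V_1=t_1\|y_1\|^2$, summing gives $\hat E_k-\frac\sigma{2\beta}V_k\le E_1'$ for $k\ge2$. This proves \eqref{bound} with $E_1'$, because $Q\succeq\beta^{-1}I$, $\beta\mu_g\ge\sigma$, and
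\[
(t_k^2+\sigma t_k)\|v_k\|^2-\sigma V_k=\|t_kv_k+\sigma(v_k-y_k)\|^2\ge0.
\]

\emph{Step 2: reduction to a scalar inequality.} Let $\kappa=t-s+\ell=\delta/(t+s)+\ell$. By the Cauchy--Schwarz inequality,
\[
t^2=(\delta+\ell)^2\le\kappa\big(\delta(t+s)+\ell\big)\le\kappa(t^2+\delta s).
\]
Hence $\kappa>0$ and $1/\kappa\le1+\delta s/t^2\le2$. Put $Y=\delta s+\sigma h$. Substituting $y_{k+1}=y_k+d/t$ and $v_{k+1}-y_{k+1}=(1-1/t)d$, and completing the square in $y_k$, we get
\begin{align*}
S_k+V_{k+1}-V_k&=w\|v_{k+1}-v_k\|^2+(s+\sigma)\|v_k-y_k\|^2\\
&\qquad+\kappa\|y_k\|^2+2\ip{y_k}{d}+(1-\sigma h/t^2)\|d\|^2\\
&\ge w\|v_{k+1}-v_k\|^2+(s+\sigma)\|v_k-y_k\|^2-(Y/t^2)\|d\|^2.
\end{align*}
For $k=1$ we have $d=v_2-v_1$, $w=s$ and $\sigma h\le t(t-1)^2/s\le s(t-1)$. So $Y\le s(2t-1)\le wt^2$, and the last line is nonnegative. For $k\ge2$, write $d=(v_{k+1}-v_k)+(v_k-y_k)$. By the Cauchy--Schwarz inequality it suffices to show
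\[
Z:=\frac Yw+\frac Y{s+\sigma}\le t^2.
\]

\emph{Step 3: the scalar inequality.} Here $\sigma\le t_2\le s\le t$. From $t_2-t_1\le t_2/(t_1+t_2)$ we get $s(1+t_1-t_2)\ge st_1/(t_1+t_2)\ge\frac12\ge1-\kappa$. Hence
\[
h=s(s-1)+1-\kappa\le s(t_1+s-t_2)\le s\Big(t_1+\frac{s^2-t_2^2}\sigma\Big)=\frac{s(s^2-t_1^2)}\sigma.
\]
Thus $Y\le s(t^2-t_1^2)$, that is, $Y/w\le\sigma s$. Moreover, $Y/(s+\sigma)$ is a weighted mean of $\delta$ and $h$, with weight at most $\frac12$ on $h$. There are three cases.
\begin{itemize}
\item If $h\le\delta$, then $Z\le s^2+\delta=t^2$.
\item If $h>\delta$ and $\sigma^2\le2t-1$, then $Z\le\frac12(\sigma^2+s^2)+\frac12(\delta+h)\le t^2$.
\item If $h>\delta$ and $\sigma^2>2t-1$, then $t<11/6$. Since $Y\le h(s+\sigma)$ and $w\ge1$,
\[
Z/t^2\le(1-1/t)^2(2t+1)\le\tfrac{25}{121}\cdot\tfrac{14}3<1.\qedhere
\]
\end{itemize}
\end{proof}

\end{document}
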